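# An Area Law for the Query Complexity of Geodesics on Hadamard Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** One iteration of a fast geodesic solver has a cost that is linear in the number of grid points. We ask whether the total cost can also be linear. For Hadamard manifolds of any fixed dimension $d\ge3$, the worst-case answer is no. Given a curve of length $L$ between two points, any randomized algorithm needs $\Omega(L^2/\log^2L)$ local queries to approximate their distance within a constant factor. This holds with bounded curvature, in a single non-convex chart, from the straight-line initialization, and even if each query reveals the metric on a whole unit ball. Conversely, $O(L^2)$ such queries suffice to compute the geodesic. For $d\ge4$ the lower bound holds under uniform derivative bounds near the relevant geodesics, and under these bounds $L^{2+o(1)}$ values of the metric suffice. If the curvature is at most $-\kappa$, with $\log^3L\le\kappa^{-1/2}\le L$, the number of ball queries is $L\kappa^{-1/2}$ up to logarithmic factors.

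## 1 Introduction

A geodesic with a given initial velocity is computed by walking along it once. A geodesic with given end points has to be searched for. The second problem is the one behind distances and logarithm maps. When the metric is learned, for example as the pull-back by a decoder [2], every evaluation of it is expensive.

Rygaard and Hauberg [1] identify poor scaling in the number $T$ of grid points as a main weakness of existing solvers. Their algorithm *GEORCE* minimizes the discrete energy
$$\sum_{t=0}^{T-1}(x_{t+1}-x_t)^\top G(x_t)(x_{t+1}-x_t),\qquad x_0=a,\quad x_T=b,$$
starting from the straight line in a chart. An update needs the metric $G$ and its first derivatives at $T$ points, and few iterations suffice in their experiments. If the metric varies on the unit scale, then a curve of length $L$ calls for $T$ of order at least $L$. Could this or any other method guarantee a total cost that is nearly linear in $L$?

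The natural setting for this question is nonpositive curvature. On a Hadamard manifold there are no conjugate points, the energy is convex, and its only critical point is the shortest path. The usual explanations for the failure of a solver are all absent.

**In this paper**, we determine the worst-case number of local queries in this setting up to logarithmic factors, in every fixed dimension $d\ge3$. It is the largest *area* that the curve may have to sweep on its way to the geodesic.

- Nearly $L^2$ queries are needed merely to decide whether the straight line is within one percent of optimal or a hundred times too long (Theorem 7). A solver with $T=O(L)$ evaluations per iteration therefore needs $\Omega(L/\log^2L)$ iterations, whichever derivatives it uses.
- $O(L^2)$ queries to unit balls suffice. Under derivative bounds, $L^{2+o(1)}$ values of $G$ and polynomially many arithmetic operations give any inverse-polynomial accuracy (Theorem 10). The hard instances satisfy these bounds when $d\ge4$.
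- If the curvature is at most $-\kappa$, where $\log^3L\le\kappa^{-1/2}\le L$, then $L^2$ is replaced by $L\kappa^{-1/2}$ for computing the distance to additive error one (Theorems 10 and 11).

These results concern long curves. They neither use nor contradict the local analysis in [1], where the manifold and the end points are fixed.

## 2 Background and related work

**A Hadamard manifold** is a complete, simply connected Riemannian manifold with sectional curvature $K\le0$. Two points are joined by exactly one geodesic. The distance between two constant-speed geodesics is a convex function of time, and triangles are at least as thin as Euclidean ones [3, Chapters II.1, II.2 and II.4]. We write $\operatorname{dist}$ for the distance and $|u|_x^2=u^\top G(x)u$.

**An instance** consists of an open set $U\subset\mathbb R^d$, a smooth metric $G$ that makes $U$ a Hadamard manifold, and a polygon $\sigma\subset U$ from $a$ to $b$. The polygon has at most $L$ pieces and $G$-length at most $L$, where $L\ge2$. An algorithm is given $\sigma$ and $L$, and learns about $(U,G)$ by queries.

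The *fan* of an instance is the union of the geodesics from $a$ to the points of $\sigma$. The instance is *regular*, with constants $C_1,C_2,\dots$, if
$$\big|v^\top D^kG(x)[u,\dots,u]\,v\big|\le C_k|u|_x^k|v|_x^2,\qquad k\ge1,\quad u,v\in\mathbb R^d,\tag{1}$$
at all points $x$ within distance one of the fan. This condition is invariant under linear changes of coordinates.

**A query** at $x\notin U$ reports that $x\notin U$. At $x\in U$, a *value query* returns $G(x)$. A *ball query* returns the open set $\{x':\operatorname{dist}(x,x')<1\}$ and the restriction of $G$ to it.

A ball query determines all derivatives of $G$ at $x$ and all short geodesics from $x$. We allow unlimited computation between ball queries. In particular, $2L+1$ of them suffice to evaluate the exponential map on a vector of length $L$, or to measure a given curve up to length $L$.

**Existing bounds.** Repeatedly replacing grid points by midpoints of their neighbours goes back to Birkhoff [4] and underlies the leapfrog algorithm [5, 6]. The closest result to ours is due to Hayashi [7, Theorem 2.4]. In any CAT(0) space, his midpoint iteration finds an $\varepsilon$-shortest path with $O(L^3\log(L/\varepsilon))$ calls to an oracle for short geodesics. A ball query simulates such a call, so our lower bound also holds in his model. We know of no earlier superlinear lower bound for Hadamard manifolds of fixed dimension.

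Complexity theory for boundary value problems studies the dependence on the accuracy over a fixed interval [8]. Lower bounds for geodesically convex optimization [9, 10, 11] hide a function on a known manifold, whose geodesics are available for free.

That loops of length $L$ in a Hadamard manifold bound discs of area $O(L^2)$ is classical [3]. Large area does not by itself force many queries. In a flat manifold one can develop $\sigma$ into Euclidean space with $O(L)$ ball queries and read off the geodesic.

**Borrowed techniques.** Hiding a random walk is a standard way to prove lower bounds for local search [12, 13], and the use of one coordinate as its clock is due to Zhang [14]. We obtain negative curvature from convex warping functions, following Bishop and O'Neill [15]. The upper bound combines midpoint iteration with continuation of the end point and with stored local models, as in adaptive tabulation [16].

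## 3 The lower bound

We stack copies of hyperbolic space along a height $z$, and let them shrink towards $z=0$. The initial curve runs at a large height, so the geodesic sags unless an obstacle holds it up.

In the chart, the curve passes through about $L/\log L$ tiny holes. Each hole performs an independent random walk as the height decreases. The obstacles sit inside a few of the holes, far below the initial curve. To inspect a hole at that depth, an algorithm essentially has to follow it all the way down.

We use the following parameters.

- The dimension $d=m+2\ge3$ and two numbers $\alpha\ge2$ and $0<\beta\le1/10$ are fixed. Constants $c,C>0$ may depend on them.
- $L$ is sufficiently large, and $\log^2L\le H\le L$.
- $\Lambda=6\log L$, $\ \delta=e^{-\Lambda}=L^{-6}$ and $P=4\Lambda+4$.
- $Z=\alpha H$, $\ S=\lfloor\beta H\rfloor$ and $n=\lfloor L/(P\cosh\alpha)\rfloor$.

### 3.1 Derivation of the hard instances

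**Obstacles.** Let $\mathbb B\subset\mathbb R^m$ be the open unit ball, and set
$$g_{\mathbb B}=\frac{4|dv|^2}{(1-|v|^2)^2},\qquad f(v)=\frac{1+|v|^2}{1-|v|^2}.$$
The function $f$ is the hyperbolic cosine of the distance to the origin. Hence $\operatorname{Hess}f=fg_{\mathbb B}$ and $|df|\le f$. The metric $g_{\mathbb H}=f^2d\tau^2+g_{\mathbb B}$ on $\mathbb R\times\mathbb B$ is hyperbolic space, with the geodesic $v=0$ as its axis.

Fix a smooth, convex, nonincreasing function $\lambda_0$ that is affine on $(-\infty,-1]$, vanishes on $[\alpha-\beta,\infty)$, and satisfies
$$\lambda_0(\alpha-2\beta)=1,\qquad \lambda_0''\ge3|\lambda_0'|\ \text{ on }[0,\infty).$$
To obtain one, let $-\lambda_0'(\zeta)$ on $[0,\infty)$ be a multiple of $e^{-3\zeta}$ times a nonincreasing cutoff that vanishes exactly on $[\alpha-\beta,\infty)$, and extend it monotonically.

Fix also a smooth $\chi:\mathbb R\to[0,1]$ that is supported in $(-1,1)$ and equals one on $[-\frac12,\frac12]$. For $J\subset\{1,\dots,n-1\}$ put
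$$\lambda(z)=\Lambda\lambda_0(z/H),\qquad \chi_J(\tau)=\sum_{j\in J}\chi\Big(\frac{\tau-jP}{\Lambda}\Big),\qquad w(z)=\cosh(z/H).$$
On $\mathbb R\times\mathbb B\times\mathbb R$ define
$$g_J=dz^2+w^2g_{\mathbb B}+W^2d\tau^2,\qquad W=e^{\chi_J(\tau)\lambda(z)}\,w(z)f(v).\tag{2}$$
This metric is complete, because $g_J\ge dz^2+g_{\mathbb H}$. Each $j\in J$ is an obstacle in the sense that
$$W\ge L^6\quad\text{when } |\tau-jP|\le\Lambda/2\ \text{ and }\ z\le Z-2\beta H.\tag{3}$$

**Lemma 1.** *The curvature of $g_J$ lies in $[-\frac32,-\frac1{2H^2}]$. The curvature of $g_\emptyset$ lies in $[-1,-\frac1{H^2}]$.*

*Proof.* Write $k=H^{-2}$ and $\mu=w'/w$. Then $|\mu|\le1/H$ and $w^{-2}+\mu^2=k+(1-k)w^{-2}$. The warped product $X$ with metric $dz^2+w^2g_{\mathbb B}$ has curvatures between $-(w^{-2}+\mu^2)$ and $-k$, and hence in $[-1,-k]$.

The slices $\tau=\text{const}$ are totally geodesic copies of $X$. Let $\nu$ be their unit normal. Every tangent plane has an orthonormal basis $e_1,\ \cos\phi\,e_2+\sin\phi\,\nu$, where $e_1,e_2$ are orthonormal and tangent to $X$. By the Gauss and Codazzi equations and the normal variation formula, its curvature is
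$$\cos^2\!\phi\;K_X(e_1,e_2)-\sin^2\!\phi\;\frac{\operatorname{Hess}_XW(e_1,e_1)}{W}.$$
It remains to bound $\operatorname{Hess}_XW/W$.

Put $p=\chi_J\lambda'\le0$ and $p'=\chi_J\lambda''\ge0$. For a $g_{\mathbb B}$-unit vector $e$, the matrix of this form in the orthonormal pair $\partial_z,\ e/w$ is
$$\begin{pmatrix}k+p'+p^2+2p\mu& p\,df(e)/(wf)\\ p\,df(e)/(wf)& k+(1-k)w^{-2}+p\mu\end{pmatrix}.\tag{4}$$
The case $p=p'=0$ gives the claim for $g_\emptyset$. In general $|p|+p'\le C\Lambda/H=o(1)$, so the eigenvalues are at most $1+o(1)$.

For the other bound, put $u=|p|/H$ if $z\ge0$, and $u=0$ if $z<0$. We have $p'\ge3u$ and $p\mu\ge-u$ in both cases. After subtracting $\frac k2I$ from (4), the diagonal entries are therefore at least
$$p^2+u+k/2\qquad\text{and}\qquad (1-k-w^2u)\,w^{-2}.$$
The off-diagonal entry has modulus at most $|p|/w$. So $w^2$ times the determinant is at least
$$(u+k/2)(1-k-w^2u)-p^2(k+w^2u).$$
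Where $u\ne0$ we have $w\le\cosh\alpha$. For large $L$ it follows that $k+w^2u\le\frac12$ and $p^2(k+w^2u)\le(k+u)/4$. The diagonal entries are then positive and the determinant is nonnegative. Thus (4) is at least $\frac k2I$. ∎

**A chart with small holes.** We now draw hyperbolic space as a row of rooms, separated by thin walls with one hole in each. Write $x=(s,y)\in\mathbb R\times\mathbb R^m$.

**Lemma 2.** *There is a diffeomorphism $\Psi$ from $\mathbb R\times\mathbb B$ onto an open set $D\subset\mathbb R^{m+1}$, together with numbers $s_j$, $j\in\mathbb Z$, and $0<s_*\le C\delta\Lambda$, such that the following hold.*

1. *The axis $v=0$ is mapped monotonically onto the line $y=0$. The disc $\tau=jP$ is mapped onto $D\cap\{s=s_j\}$, and $s_{j+1}-s_j\ge4$.*
2. *Let $O_j$ be the Euclidean ball of radius $3/4$ about $o_j=(s_j,0)$. In it define $\rho=|s-s_j|-s_*$ and the box $N_j=\{|y|\le\delta,\ \rho\le\delta\}$. Then $O_j\cap\{\rho>0\}\subset D$. In $O_j\setminus N_j$ the domain $D$ is exactly $\{\rho>0\}$, and there $\Psi_*g_{\mathbb H}=|dx|^2/\rho^2$.*
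3. *The region $|\tau-jP|\le\Lambda$ is mapped into $N_j$.*

Appendix A.1 gives $\Psi$ explicitly and proves the lemma. We use $\Psi$ to regard $g_J$ as a metric on $D\times\mathbb R$. In $O_j\setminus N_j$, neither the domain nor the metric depends on $y$. The position of the hole is therefore invisible from outside the box.

**Moving the holes.** Let $q=1$ if $m\ge2$, and $q=\lceil L\rceil$ if $m=1$. Let the increments $\xi_{j,i}$, for $1\le j<n$ and $1\le i\le S$, be independent and uniform on $\{-q,\dots,q\}^m$. Fix a smooth function $\omega$ that is zero on $(-\infty,0]$ and one on $[1,\infty)$. The position of hole $j$ at height $z$ is
$$Y_j(z)=\delta\sum_{i=1}^S\xi_{j,i}\,\omega(Z-z-i+1).$$
Step $i$ is thus taken while the depth $Z-z$ runs through $[i-1,i]$.

Let $\psi$ be a smooth cutoff that is one on $[0,\frac14]$ and zero on $[\frac12,\infty)$. Set
$$V(x,z)=\sum_j\psi(|x-o_j|)\,\big(0,Y_j'(z)\big).$$
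Let $\Phi_z$ be the flow of $V$ with $\Phi_Z=\mathrm{id}$. Put $\hat\Phi(x,z)=(\Phi_z(x),z)$ and $U=\hat\Phi(D\times\mathbb R)$.

The field $V$ and each of its derivatives are $O(L^{-5})$, and $V$ acts for a time $S\le L$. By the variational equations, $\hat\Phi-\mathrm{id}$ and each of its derivatives are $O(L^{-4})$. The map $\Phi_z$ preserves $s$. Within distance $1/5$ of $o_j$, it is the translation by $(0,Y_j(z))$.

We define $G$ on $U$ in three pieces, for $1\le j<n$.

- Where $|x-o_j|<1/6$, it is $\hat\Phi_*g_J$.
- On the *shell* $1/8<|x-o_j|<3/4$, it is
$$G=dz^2+w(z)^2\,\frac{|dx-V\,dz|^2}{\rho^2}.\tag{5}$$
- Where $|x-o_j|>1/2$ for all these $j$, it is $g_J$.

The pieces agree on their overlaps by Lemma 2. Moreover, in all of $O_j\times\mathbb R$ outside the moving box $\hat\Phi(N_j\times\mathbb R)$, the domain is $\{\rho>0\}$ and the metric is (5). This formula shows the velocity of the hole, but not its position.

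Finally, let $a=(o_0,Z)$ and $b=(o_n,Z)$, and let $\sigma$ be the straight segment between them. At height $Z$ we have $V=0$ and $\lambda=0$. So $\sigma$ lies in $U$ and has length
$$L_0=nP\cosh\alpha\in[L/2,L]$$
for all $\xi$ and $J$.

**Proposition 3.** *For all $\xi$ and $J$, the manifold $(U,G)$ is Hadamard, with $-2\le K\le-1/(2H^2)$, and*
$$(1-CL^{-4})\,g_J\le\hat\Phi^*G\le(1+CL^{-4})\,g_J.\tag{6}$$
*If $d\ge4$, the instance is regular with constants that depend only on $d,\alpha,\beta$.*

*Proof.* Outside the shells, $\hat\Phi^*G=g_J$. On a shell, $g_J=g_\emptyset$ and
$$\hat\Phi^*G=dz^2+w^2|D\Phi_z\,dx|^2/\rho^2.$$
This gives (6). Hence $G$ is complete, and $U$ is diffeomorphic to $\mathbb R^d$.

By Lemma 1, only the curvature on the shells remains to be checked. For $z\notin[Z-S,Z]$ the field $V$ vanishes, so (5) is $g_\emptyset$.

For $z\in[Z-S,Z]$ we have $1\le w\le\cosh\alpha$. Near a point where $\rho=\rho_0\le1$, divide the coordinates $x$ by $\rho_0$. The coefficients of $g_\emptyset$ and of its inverse are then bounded in $C^2$. The difference $\hat\Phi^*G-g_\emptyset$ is $O(L^{-4})$ in $C^2$. The sectional curvatures therefore change by $O(L^{-4})$, which is less than $1/(2H^2)$.

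Regularity is proved in Appendix A.2. ∎

### 3.2 Complexity results

**What a query reveals.** Consider a ball query at $(s,y,z)$. Its *level* $i$ is $\lceil Z-z\rceil$, truncated to the interval $[0,S]$. The query *probes* the hole whose centre $o_j$ is nearest and the two neighbouring holes, as far as they have indices in $\{1,\dots,n-1\}$.

It *hits* a probed hole $j$ if $|y-Y_j(z)|\le20\delta$, and otherwise *misses* it. A hit is *deep* if $i=S$. Increments with an index outside $[1,S]$ are read as zero.

**Lemma 4.** *The answer to a query of level $i$ is determined by the query and by the following data for each probed hole $j$:*

1. *the increments $\xi_{j,i-1},\xi_{j,i},\xi_{j,i+1}$, and whether the hole is hit;*
2. *if it is hit, the increments $\xi_{j,1},\dots,\xi_{j,i+1}$;*
3. *if the hit is deep, whether $j\in J$.*

*Proof.* The height varies by less than one on the unit ball about the query point. By (6), the coordinate $\tau$ varies by less than two. So the ball cannot reach $O_j\times\mathbb R$ for an unprobed hole $j$.

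Suppose a probed hole $j$ is missed. A curve in $D$ from $N_j$ to the complement of $\{|y|\le20\delta,\ \rho\le20\delta\}$ crosses a half-annulus
$$2\delta\le(\rho^2+|y|^2)^{1/2}\le20\delta,\qquad\rho>0.$$
Its $g_{\mathbb H}$-length is at least $\log10>2$. Apply $\hat\Phi$, which is a translation on this region, and use (6). It follows that the query point lies outside the moving box and, if it belongs to $U$, has distance greater than one from that box.

We may therefore *close the hole* without changing the answer. That is, we use the domain $\{\rho>0\}$ and the metric (5) throughout $O_j\times\mathbb R$. At the heights met by the ball, these depend only on the three increments in item 1.

If hole $j$ is hit, item 2 determines $Y_j$ at all heights met by the ball. If the hit is not deep, these heights exceed $Z-S\ge Z-\beta H$. There $\lambda=0$, so the metric does not depend on $J$. ∎

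**Following a hole.** An algorithm can skip some increments and then search for the hole nearby. The next lemma shows that this saves at most a logarithmic factor.

**Lemma 5.** *Let $J=\emptyset$ and $0<\vartheta\le1/12$. For a deterministic algorithm with at most $Q$ ball queries, the expected number of holes that receive a deep hit is at most*
$$Cn\vartheta\log L+\frac{18Q}{\vartheta S}.$$

*Proof.* Fix a hole $j$, and let $Q_j$ be the number of queries that probe it. Call $u\in\{0,\dots,S-1\}$ *crowded* if, for some integer $k\ge1$, more than $\vartheta k$ of these probes have levels in $[u-k,u+k]$.

Such an interval contains at most $3k$ integers. The crowded levels can be covered by a family of such intervals in which no point is covered more than twice. Hence at most $6Q_j/\vartheta$ levels are crowded.

We claim that, for each fixed $u$,
$$\Pr(\text{hole $j$ receives a deep hit and $u$ is not crowded})\le C\vartheta\log L.\tag{7}$$
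Condition on the increments of all other holes and on $\xi_{j,1},\dots,\xi_{j,u}$. Consider a modified run in which every probe of hole $j$ at a level greater than $u$ is answered as if the hole were closed. Stop this run just before a query that would make $u$ crowded. Also stop it if the algorithm is undefined on the answers it has received.

Suppose the event in (7) occurs. Then the two runs make the same queries up to and including the first hit on hole $j$ at a level greater than $u$. It therefore suffices to bound the probability that some probe of the modified run has level greater than $u$ and satisfies the hit condition.

No probe of the modified run has level within one of $u$. By Lemma 4, the answers at smaller levels are determined by the data on which we conditioned. A probe at a larger level reads three increments and nothing else about hole $j$. So at every moment the unread increments are independent and uniform, conditionally on those that have been read.

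Consider a probe at level $u+k$, and condition on all increments read so far, including its own three. At most $\vartheta(k+1)$ probes have had levels in $[u,u+k+1]$. They have read at most $3\vartheta(k+1)\le k/2$ of the increments $\xi_{j,u+1},\dots,\xi_{j,u+k}$. Thus $Y_j(z)/\delta$ is a known vector plus a sum of at least $k/2$ independent increments.

Such a sum takes any given value with probability at most $C/k$. For $m\ge2$ this follows from the standard bound $Ck^{-m/2}$ for lattice random walks. For $m=1$ it follows from $q\ge k$. The hit condition allows only $C$ values, so its conditional probability is at most $C/k$.

At most $\vartheta2^{l+1}$ probes have $2^l\le k<2^{l+1}$. Along every modified run, the conditional probabilities therefore sum to at most $C\vartheta\log L$. This proves (7).

Averaging over $u$ gives
$$\Pr(\text{hole $j$ receives a deep hit})\le C\vartheta\log L+\frac{6\,\mathbb EQ_j}{\vartheta S}.$$
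Now sum over $j$ and use $\sum_jQ_j\le3Q$. ∎

**Proposition 6.** *Let $J$ be random and independent of $\xi$, with $\Pr(j\in J)\le C_0/n$ for all $j$. There is $c>0$, depending on $C_0,d,\alpha,\beta$, with the following property. If a randomized algorithm makes at most $cLH/\log^2L$ ball queries, then its output laws for the obstacle sets $J$ and $\emptyset$ differ by at most $1/10$ in total variation.*

*Proof.* Fix the random seed of the algorithm, and use the same $\xi$ in both runs. By Lemma 4, the runs agree unless the run without obstacles makes a deep hit on a hole in $J$. That run is independent of $J$. By Lemma 5, the probability of disagreement is at most
$$C_0\Big(C\vartheta\log L+\frac{18Q}{\vartheta nS}\Big).$$
Choose $\vartheta=c'/\log L$ with $c'$ small, and use $nS\ge c''LH/\log L$. ∎

**Theorem 7.** *Let $d\ge3$, $A>1$ and $0<\eta<1$. There is $c>0$ such that, for all sufficiently large $L$, there are two distributions $\mathcal P_0,\mathcal P_1$ on instances of dimension $d$ with the following properties.*

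1. *All instances have $-2\le K<0$. They share the same straight initial segment $\sigma$, and it has the same length $L_0\in[L/2,L]$ in all of them. If $d\ge4$, they are regular with constants independent of $L$.*
2. *Under $\mathcal P_0$ we have $\operatorname{dist}(a,b)\le L_0/A$. Under $\mathcal P_1$ we have $\operatorname{dist}(a,b)\ge(1-\eta)L_0$.*
3. *For any randomized algorithm with at most $cL^2/\log^2L$ ball queries, the output laws under $\mathcal P_0$ and $\mathcal P_1$ differ by at most $1/10$ in total variation.*

*Proof.* Choose $\alpha\ge2$ with $\cosh\alpha\ge4A$, and set
$$\beta=\frac\eta{10},\qquad H=\frac{L}{8A\alpha},\qquad M=\Big\lfloor\frac{\beta H}{2P\cosh\alpha}\Big\rfloor.$$
Under $\mathcal P_0$ let $J=\emptyset$. Under $\mathcal P_1$ let $J$ consist of the indices in a uniformly random residue class modulo $M$. Since $M\ge cn$, Propositions 3 and 6 give items 1 and 3.

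By (6), we may estimate distances in $g_J$, at the price of an error $o(1)$. If $J=\emptyset$, descend from $a$ to height zero, follow the axis, and ascend to $b$. This curve has length
$$nP+2Z\le\frac{L_0}{4A}+\frac{L}{4A}\le\frac{3L_0}{4A}.$$

Now let $J$ be a residue class, and take any curve from $a$ to $b$ of length at most $L$. For each $j\in J$, consider its first crossing of the region $|\tau-jP|\le\Lambda/2$. By (3), this crossing contains a point of height greater than $Z-2\beta H$.

Cut the curve at these points. Each piece starts above height $Z-2\beta H$ and increases $\tau$ by an amount
$$0<\Delta\le MP+\Lambda\le\beta H/\cosh\alpha.$$
If the piece descends to height $Z-3\beta H$, its length is at least $\beta H\ge\Delta\cosh\alpha$. Otherwise (2) shows that its length is at least $\Delta\cosh(\alpha-3\beta)$.

The amounts $\Delta$ sum to $nP$. The curve therefore has length at least
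$$nP\cosh(\alpha-3\beta)\ge e^{-3\beta}L_0\ge(1-\eta/2)L_0.\qquad∎$$

**Corollary 8.** *Fix $d\ge3$. Each of the following tasks, with success probability $2/3$, needs $\Omega(L^2/\log^2L)$ ball queries in the worst case:*

1. *approximating $\operatorname{dist}(a,b)$ within any fixed factor;*
2. *approximating $\mathrm{Log}_ab$ with relative error $1/2$;*
3. *returning a polygon from $a$ to $b$ that is one percent shorter than $\sigma$, under the promise that the geodesic is a hundred times shorter than $\sigma$.*

*This holds for instances with $-2\le K<0$ and straight $\sigma$, which are uniformly regular if $d\ge4$. A method that evaluates $G$ and any of its derivatives at $T$ points per iteration needs $\Omega(L^2/(T\log^2L))$ iterations for these tasks.*

*Proof.* For suitable $A$ and $\eta$, a solution of the first task distinguishes $\mathcal P_0$ from $\mathcal P_1$. So does a solution of the second, because $|\mathrm{Log}_ab|_a=\operatorname{dist}(a,b)$.

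For the third, take $A=100$ and $\eta=1/200$. Stop the algorithm at its query budget, and measure its output with $2L+1$ further queries. Under $\mathcal P_1$ no sufficiently short polygon exists, so this again distinguishes the two distributions. ∎

## 4 A matching algorithm

The upper bound is the easier half. We move the end point slowly along $\sigma$, which keeps every iterate close to the fan. We also store what has been learned about the metric. The cost is then a covering number of the fan.

Suppose that $K\le-\kappa$, where $\kappa\ge0$. For $\kappa=0$ we read $\kappa^{-1/2}=\infty$. For $0<h\le1$ define
$$\mathcal A(h)=L\min\{L,\ 1+\kappa^{-1/2}\log(2L/h)\}.$$

**Lemma 9.** *The fan can be covered by $Ch^{-2}\mathcal A(h)$ balls of radius $h$, where $C$ is an absolute constant.*

*Proof.* Parametrize $\sigma$ by arc length, and put $\ell(s)=\operatorname{dist}(a,\sigma(s))$. For $r\le\ell(s)$, let $F(s,r)$ be the point at distance $r$ from $a$ on the geodesic to $\sigma(s)$. Rauch's comparison theorem [17, Chapter 10] gives
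$$|\partial_sF|\le\frac{\sinh(\sqrt\kappa\,r)}{\sinh(\sqrt\kappa\,\ell(s))}\le e^{-\sqrt\kappa(\ell(s)-r)}.$$
For $\kappa=0$ the quotient is read as $r/\ell(s)$.

Let $u_0=\min\{L,\kappa^{-1/2}\log(2L/h)\}$. If $\ell(s)-r>u_0$, take the last $s'<s$ with $\ell(s')=r+u_0$. Then
$$\operatorname{dist}(F(s,r),F(s',r))\le Le^{-\sqrt\kappa u_0}=h/2.$$
So the fan lies within $h/2$ of the image of the map
$$(s,u)\mapsto F\big(s,\max\{\ell(s)-u,0\}\big),\qquad0\le u\le u_0.$$
This map is $2$-Lipschitz in each variable. The image of a grid of spacing $h/8$ gives the centres of the balls. ∎

---

**Algorithm 1** Midpoint continuation with stored local models

1. **Input:** $\sigma$, $L$, $T$. Set $\Delta=L/T$ and $\zeta=\Delta^3/L^2$.
2. Set $x_t\leftarrow a$ for $t=0,\dots,T$.
3. **While** $x_T$ has not reached the end of $\sigma$:
   - Simultaneously for $0<t<T$, replace $x_t$ by a point within $\zeta/2$ of the midpoint of $x_{t-1}$ and $x_{t+1}$.
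   - Advance $x_T$ along $\sigma$ by a length between $\zeta/8$ and $\zeta/2$, stopping early at a vertex.
   - In both steps, query the metric only if no stored model covers the point in question.
4. **Return** $x_0,\dots,x_T$.

---

**Theorem 10.** *Consider an instance with $K\le-\kappa\le0$ and geodesic $\gamma:[0,1]\to U$ from $a$ to $b$. Let $0<\varepsilon\le1$. For a suitable $T\ge L/\varepsilon$, Algorithm 1 returns points with $\operatorname{dist}(x_t,\gamma(t/T))\le\varepsilon$ for all $t$, at the following cost.*

1. *It can be implemented with $C\mathcal A(1)\le CL^2$ ball queries, where $C$ is an absolute constant.*
2. *If the instance is regular with known constants, then for every integer $r\ge3$ it can be implemented with $C(L/\varepsilon)^{8/r}\mathcal A(\varepsilon)$ value queries. It then uses polynomially many real arithmetic operations in $L/\varepsilon$, and also gives $\mathrm{Log}_ab$ and $\operatorname{dist}(a,b)$ to error $\varepsilon$. The constants depend only on $d$, $r$ and the constants in (1).*

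*Proof.* **Accuracy.** Let $\gamma^{(i)}$ be the geodesic from $a$ to the end point after iteration $i$. Put $e_t^{(i)}=\operatorname{dist}(x_t^{(i)},\gamma^{(i)}(t/T))$.

By convexity of the distance, the exact midpoint of $x_{t-1}^{(i)}$ and $x_{t+1}^{(i)}$ lies within $\frac12(e_{t-1}^{(i)}+e_{t+1}^{(i)})$ of $\gamma^{(i)}(t/T)$. For the same reason, $\gamma^{(i+1)}$ stays within $\zeta/2$ of $\gamma^{(i)}$. Hence
$$e_t^{(i+1)}\le\tfrac12\big(e_{t-1}^{(i)}+e_{t+1}^{(i)}\big)+\zeta,\qquad e_0^{(i)}=e_T^{(i)}=e_t^{(0)}=0.$$
The function $\zeta t(T-t)$ satisfies this recursion with equality. By induction,
$$e_t^{(i)}\le\zeta t(T-t)\le\Delta/4.\tag{8}$$
Thus all iterates lie within $\Delta/4$ of the fan, and midpoints are needed only for pairs at distance at most $3\Delta$.

**Ball queries.** Take $\Delta\le\varepsilon/100$. Query at an iterate whenever it has distance at least $1/2$ from all earlier query points. The stored balls then contain all the short geodesics and short pieces of $\sigma$ that are needed.

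The query points are $1/2$-separated and lie within $1/100$ of the fan. Lemma 9 with $h=1/10$ bounds their number by $C\mathcal A(1)$.

**Value queries.** Take $\Delta$ comparable to $c(\varepsilon/L)^2$, with $c$ small. Consider a point $p$ within distance $1/2$ of the fan, and choose linear coordinates with $G(p)=I$. By (1), a Euclidean ball of fixed radius about $p$ lies in $U$. On it, $\frac12I\le G\le2I$ and each derivative of $G$ is bounded.

Let $\Gamma$ denote the Christoffel symbols. A geodesic $\gamma_0:[-\frac12,\frac12]\to U$ of length at most $3\Delta$ near the fan has $k$-th derivative $O(\Delta^k)$ in such coordinates. Let $\bar x$ be the average of its end points and $u$ their difference. Taylor expansion gives
$$\bar x=\gamma_0(0)+\tfrac18\ddot\gamma_0(0)+O(\Delta^4),\qquad u=\dot\gamma_0(0)+O(\Delta^3).$$
By the geodesic equation,
$$\gamma_0(0)=\bar x+\tfrac18\Gamma(\bar x)[u,u]+O(\Delta^4).$$
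If $\Gamma(\bar x)$ is known to error $\Delta^2$, this formula has error $C\Delta^4\le\zeta/2$.

Put $h=c'\Delta^{2/r}$. A *model* centred at $p$ is the polynomial of degree $r$ that interpolates $G$ at a fixed unisolvent set of $\binom{d+r}{r}$ points, scaled to the ellipsoid $|x-p|_p\le h$. On this ellipsoid it gives $G$ and $DG$ to error $O(h^r)$. For small $c'$, it therefore gives $\Gamma$ to error $\Delta^2$.

Whenever $\bar x$ or $x_T$ lies in no stored ellipsoid, build a model centred there. The centres are $h/2$-separated. They lie within $C\Delta$ of the fan, and $C\Delta\le h/8$ for small $c$. By Lemma 9, their number is at most
$$Ch^{-2}\mathcal A(h/10)\le C(L/\varepsilon)^{8/r}\mathcal A(\varepsilon).$$
There are $O(L/\zeta)$ iterations, each of polynomial cost.

Finally, let $k=\lceil\Delta^{-1/2}\rceil$. By (8) and Taylor expansion at $a$,
$$\Big|\frac Tk(x_k-a)-\dot\gamma(0)\Big|_a\le C\frac Tk\big(\Delta+(k\Delta)^2\big)\le CL\sqrt\Delta\le\varepsilon.$$
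Since $\dot\gamma(0)=\mathrm{Log}_ab$, this gives the logarithm and the distance. ∎

**Comparison with other methods.** Table 1 collects the bounds. The rows use different queries, and a ball query simulates each of the others.

| Method | Query | Number of queries |
|---|---|---|
| Exponential map (initial value problem) | ball | $O(L)$ |
| Midpoint iteration [7] | short geodesic | $O(L^3\log(L/\varepsilon))$ |
| Algorithm 1 | ball | $O(L^2)$ |
| Algorithm 1, regular instances | value | $O(L^2(L/\varepsilon)^{8/r})$ for each $r\ge3$ |
| Any algorithm for the distance, $d\ge3$ | ball | $\Omega(L^2/\log^2L)$ |

*Table 1: Worst-case query counts on Hadamard manifolds of fixed dimension.*

## 5 Extension to strictly negative curvature

Negative curvature makes the fan thin, and Theorem 10 then gives $O(L+L\kappa^{-1/2}\log L)$ ball queries. A single obstacle shows that this dependence on $\kappa$ is correct.

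**Theorem 11.** *Let $d\ge3$. There is $c>0$ such that the following holds for all sufficiently large $L$ and all $\kappa$ with $\log^3L\le\kappa^{-1/2}\le L$. Suppose an algorithm approximates $\operatorname{dist}(a,b)$ to additive error $\kappa^{-1/2}/1000$, with probability $2/3$, on all instances with $-2\le K\le-\kappa$. Then it makes at least*
$$\frac{c\,L\kappa^{-1/2}}{\log^2L}$$
*ball queries in the worst case. For $d\ge4$ this remains true on regular instances, with constants that depend only on $d$.*

*Proof.* Use the construction of Section 3 with $\alpha=5$, $\beta=1/10$ and $H=\kappa^{-1/2}/1000$. Proposition 3 gives the curvature and regularity bounds.

Compare $J=\emptyset$ with $J=\{j\}$, where $j$ is uniform among the integers in $[n/3,2n/3]$. By Proposition 6 and (6), it suffices to show that the two $g_J$-distances differ by at least $3H$. Without an obstacle, the distance is at most $nP+2Z$.

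With the obstacle, (3) forces the geodesic through a point with $|\tau-jP|\le\Lambda/2$ and $z>Z-H/5$. Each of the two resulting pieces increases $\tau$ by at least $nP/3-\Lambda\ge2H$.

The projection to the $(\tau,z)$-plane with metric $dz^2+w^2d\tau^2$ does not increase lengths. This plane has constant curvature $-H^{-2}$. In it, two points at heights $z_1,z_2\ge0$ whose $\tau$-coordinates differ by $\Delta\ge2H$ have a distance $\ell$ with
$$\cosh\frac\ell H=\cosh\frac{z_1}H\cosh\frac{z_2}H\cosh\frac\Delta H-\sinh\frac{z_1}H\sinh\frac{z_2}H\ge\frac1{16}e^{(z_1+z_2+\Delta)/H}.$$
Here we used $\cosh u-1\ge e^u/4$ for $u\ge2$. Hence $\ell\ge\Delta+z_1+z_2-3H$.

Adding the two pieces gives a length of at least
$$nP+4Z-\tfrac25H-6H\ge nP+2Z+3H.\qquad∎$$

## 6 Conclusion

On Hadamard manifolds of fixed dimension $d\ge3$, the exponential map costs $O(L)$ ball queries. The distance and the logarithm cost $L^2$ in the worst case, up to logarithmic factors. Under the curvature bound of Theorem 11 they cost $L\kappa^{-1/2}$. No choice of line search, preconditioner, grid hierarchy or derivative order gives a solver with nearly linear total cost on all Hadamard manifolds. Since Riemannian metrics are Finsler metrics, the lower bounds also apply to general Finsler solvers.

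**Limitations:** The bounds are worst-case and asymptotic, and they do not predict the behaviour of *GEORCE* on the benchmarks in [1]. The domain of the hard chart is non-convex and depends on the instance. We do not know whether a regular chart with a known convex domain permits fewer queries. We also leave open the case of surfaces, and that of regular instances in dimension three. Finally, Algorithm 1 is economical only in metric evaluations. Its arithmetic cost is a polynomial of high degree, and reducing that cost to $L^{2+o(1)}$ remains open.

## Appendix A Proofs and derivations

### A.1 Proof of Lemma 2

Let $\theta:\mathbb R\to[-1,1]$ be smooth, odd and $P$-periodic, with the following profile on $[0,P/2]$:

- it is zero on $[0,\Lambda]$;
- it increases strictly to one on $[\Lambda,\Lambda+1]$;
- it is one on $[\Lambda+1,2\Lambda+1]$;
- it decreases strictly to zero on $[2\Lambda+1,2\Lambda+2]$.

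The transitions have fixed shapes that are flat at both ends, so $|\theta'|$ is smooth. Define $R$ and $B$ by
$$R'=\theta R,\quad R(2\Lambda+1)=1,\qquad B'=(2|\theta'|+1-\theta^2)R,\quad B(0)=0.$$
Then $R$ is even and periodic. We have $R\ge\delta/e$ everywhere, and $R\le\delta$ on $[-\Lambda-1,\Lambda+1]$.

For $|v|\le1$ set
$$\Sigma_\theta(v)=\frac{\big(\theta(1-|v|^2),\ (1+\theta^2)v\big)}{1+\theta^2|v|^2},\qquad \Psi(\tau,v)=(B(\tau),0)+R(\tau)\,\Sigma_{\theta(\tau)}(v).$$
The map $\Sigma_\theta$ is conformal with factor in $[1,2]$, and both of its components have norm at most one. Its image is a spherical cap, which is a flat disc for $\theta=0$ and a hemisphere for $\theta=\pm1$. Its unit normal is
$$\nu=\frac{(1-\theta^2|v|^2,\ 2\theta v)}{1+\theta^2|v|^2}.$$
Direct calculation gives
$$\langle\Sigma_\theta,\nu\rangle=\frac{\theta(1+|v|^2)}{1+\theta^2|v|^2},\qquad\langle\partial_\theta\Sigma_\theta,\nu\rangle=\frac{1-|v|^2}{1+\theta^2|v|^2}.$$
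Consequently,
$$\langle\partial_\tau\Psi,\nu\rangle=R\,\frac{(2|\theta'|+1-\theta^2)(1-\theta^2|v|^2)+\theta^2(1+|v|^2)+\theta'(1-|v|^2)}{1+\theta^2|v|^2}.$$
The numerator is at least $(1-\theta^2)^2+\theta^2\ge3/4$, so
$$\langle\partial_\tau\Psi,\nu\rangle\ge3R/8.\tag{9}$$
Thus $\Psi$ is a local diffeomorphism up to the boundary.

By rotational symmetry, it suffices to prove injectivity for $m=1$. The profile $\tau\mapsto(B,R)$ is injective, because $B$ is nondecreasing and $R$ is strictly monotone on each interval where $B$ is constant.

The boundary of a rectangle $[jP,j'P]\times[-1,1]$ is therefore mapped bijectively onto a Jordan curve. This curve consists of the two profiles $(B,\pm R)$ and two vertical segments. The Jacobian has constant sign, so the number of preimages of a point off the curve is the modulus of its winding number. By openness, no interior point is mapped onto the curve. Hence $\Psi$ maps the open rectangle bijectively onto the enclosed region.

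Put $s_j=B(jP)$ and $s_*=B(\Lambda+1)\le C\delta\Lambda$. On $[2\Lambda+1,2\Lambda+3]$ we have $R\ge1$ and $\int2|\theta'|=4$. Together with (9), this proves item 1.

On $[\Lambda+1,2\Lambda+1]$ we have
$$\Psi=(s_*,0)+e^{\tau-2\Lambda-1}\Sigma_1(v).$$
These are polar coordinates on the half-annulus with radii $\delta$ and $1$ in $\{s>s_*\}$. Substitution gives $\Psi^*(|dx|^2/\rho^2)=f^2d\tau^2+g_{\mathbb B}$. The other side of the wall is the mirror image.

The profile shows that the two inner half-balls belong to $D$, and that points of $D$ with $|s|\le s_*$ have $|y|<\delta$. By periodicity, this proves item 2. Item 3 holds because $\Psi=(s_j+R(\tau-jP),Rv)$ for $|\tau-jP|\le\Lambda$, with $R\le\delta$ constant. ∎

### A.2 Regularity for $d\ge4$

Here $q=1$. We work in the coordinates $(\tau,v,z)$ and write $\tilde g$ for $G$ in these coordinates.

We first locate the fan. Setting $v$ to zero and truncating $z$ to $[0,Z]$ does not increase $g_J$-lengths. By uniqueness, the $g_J$-geodesic from $a$ to any point of $\sigma$ therefore lies in the strip $\{v=0,\ 0\le z\le Z\}$.

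By (6), the $\tilde g$-geodesic with the same end points exceeds the minimal $g_J$-length by $O(L^{-3})$. Euclidean triangle comparison places it within $O(\sqrt{L\cdot L^{-3}})$ of the strip. Hence the unit neighbourhood of the fan lies in
$$\Omega=\{|v|\le\tanh1,\ -2\le z\le Z+2\}.$$

On $\Omega$ we have $\lambda=O(\Lambda)$. For $k\ge1$ we also have $\lambda^{(k)}=O(\Lambda H^{-k})$ and $\chi_J^{(k)}=O(\Lambda^{-k})$. So every derivative of $\chi_J\lambda$ of positive order is bounded.

Fix $(\tau_0,v_0,z_0)\in\Omega$. Put $E=e^{\chi_J(\tau_0)\lambda(z_0)}\ge1$, and replace $\tau$ by $\tau'=E(\tau-\tau_0)$. In the coordinates $(\tau',v,z)$, the metric $\tilde g$, its inverse and each of its derivatives are bounded at this point.

It remains to show that the chart map $\hat\Phi\circ(\Psi\times\mathrm{id})$, followed by a suitable linear map, has bounded derivatives and a bounded inverse Jacobian in these coordinates.

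Suppose first that $E=1$, and divide $x$ by $R(\tau_0)$. All derivatives of $\Psi$ are $O(R)$, and (9) bounds the inverse Jacobian. Near a hole, $\hat\Phi$ is the translation by $Y_j(z)$, whose derivatives are $O(\delta)=O(R)$. Where $\hat\Phi$ is neither such a translation nor the identity, $R$ is bounded below and $\hat\Phi$ is smoothly close to the identity.

If $E>1$, then $|\tau_0-jP|<\Lambda$ for some $j$. There the chart map is
$$(\tau',v,z)\mapsto\big(\text{const}+R\tau'/E,\ Rv+Y_j(z),\ z\big),$$
with $R\ge\delta/e$ constant. Multiply $s$ by $E/R$ and $y$ by $1/R$. Up to a constant, the result is the shear $(\tau',\,v+Y_j(z)/R,\,z)$, which has the required bounds.

Condition (1) is invariant under linear maps, so it holds on the image of $\Omega$, with constants that depend only on $d,\alpha,\beta$. ∎
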